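\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Cs}{\mathcal{C}^{s}}
\newcommand{\Fs}{\mathcal{F}_{s}}
\newcommand{\Leb}{\mathcal{L}}
\newcommand{\Hd}{\mathcal{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\gph}{\mathrm{gph}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Exc}{\mathrm{Exc}}

\begin{document}

\begin{center}
{\LARGE Exceptional Directions in the Rademacher\\[4pt] Theorem for Set-Valued Maps}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
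\end{center}

\bigskip

\noindent\textbf{Abstract.} Let $F$ be a locally Lipschitz set-valued map on $\R^d$ whose values are convex bodies of $\R^{n+1}$ with boundary of H\"older class $\Cs$, $s>1$. Given a direction, is $F$ differentiable, in the sense of Daniilidis and Quincampoix, at the corresponding support points of almost every value? We show that this is so for every direction if $s\ge n$. For $d\ge2$ and $1<s<n$ we construct a map with strictly convex values for which it fails almost everywhere, simultaneously for a compact set of directions. The Hausdorff dimension of this set is an explicit function of $n$ and $s$, and we prove that it is the largest possible.

\bigskip

\noindent\textbf{Keywords}: Set-valued map, graphical derivative, Rademacher theorem, Morse--Sard theorem, Hausdorff dimension.

\medskip

\noindent\textbf{AMS Classification}: \textit{Primary}: 26E25, 49J53; \textit{Secondary}: 28A78, 52A20, 58C25

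\section{Introduction}

Lipschitz functions between Euclidean spaces have a derivative at almost every point. Daniilidis and Quincampoix \cite{DQ} proposed a set-valued counterpart of this theorem of Rademacher. They call $F:\R^d\rightrightarrows\R^{n+1}$ \emph{differentiable} at a point $(x,y)$ of its graph if the graphical derivative $DF(x,y)$ is a convex process, that is, if the tangent cone to the graph at $(x,y)$ is convex. For a map with nonempty convex compact values and $p\neq0$, write
\[
\sigma_p(x):=\max_{y\in F(x)}\langle p,y\rangle,\qquad Y(x,p):=\{y\in F(x):\ \langle p,y\rangle=\sigma_p(x)\}.
\]
The map $F$ is \emph{isotropically Lipschitz} if $Y(\cdot,p)$ is Lipschitz, uniformly in $p$. By \cite[Theorem~5.5]{DQ}, such a map is differentiable at $(x,y)$ for \emph{a.e.}\ $x$ and \emph{a.e.}\ $y\in\partial F(x)$, provided its values are strictly convex with nonempty interior. Isotropy serves to establish, at smooth points $y\in Y(x,p)$, the formula
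\begin{equation}\label{H}
\gph(DF(x,y))=\{(u,w):\ \langle p,w\rangle\le\langle\nabla\sigma_p(x),u\rangle\}.
\end{equation}
Whether this assumption is needed is left open in \cite[Remark~5.6(ii)]{DQ}, for lack of a counterexample.

The answer depends on which points are considered. At almost every boundary point, differentiability holds without isotropy, for a simple reason (Remark~\ref{rem:three}(i)). This says nothing about the points $Y(x,p)$ for a given $p$, which are the relevant ones when a fixed linear objective is maximized over $F(x)$. For maps with smooth values, isotropy does control these points: for \emph{every} $p$, formula \eqref{H} holds for \emph{a.e.}\ $x$ (Remark~\ref{rem:three}(ii)). Let us call a direction $p$ \emph{exceptional} if this fails.

We determine the largest Hausdorff dimension of the set of exceptional directions of a locally Lipschitz map whose values are convex bodies with boundary of H\"older class $\Cs$, $s>1$. If $s\ge n$, the set is empty. If $1<s<n$, its largest dimension is
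\begin{equation}\label{delta}
\delta(n,s):=\begin{cases}
\min\Bigl\{n,\ \dfrac{n-s}{s-1}\Bigr\} & \text{if } s\le2,\\[10pt]
n-j+\dfrac{j-s}{s-1},\quad j=\lfloor s\rfloor+1, & \text{if } s>2.
\end{cases}
\end{equation}
For $d\ge2$ the bound is attained in a strong way. We construct a Lipschitz map with strictly convex values and a compact set $N$ of directions, of dimension $\delta(n,s)$, such that for \emph{a.e.}\ $x$ the tangent cone at $(x,Y(x,p))$ is nonconvex for all $p\in N$. For bodies in $\R^3$, for instance, the exceptional directions can have the full dimension $2$ when $s\le4/3$, their largest dimension is $(2-s)/(s-1)$ when $4/3\le s<2$, and there are none when the values are $C^{1,1}$.

Let us comment on related work. In local coordinates, \eqref{H} is an envelope formula for an objective that is merely Lipschitz in the parameter. The usual envelope theorems (see \cite{MS} \emph{e.g.}) assume differentiability in the parameter. Pauwels \cite{P} gave a Lipschitz counterexample to a different property, the conservativity of the parametric optimality formula. The threshold $s=n$ is that of the Morse--Sard theorem for real functions on $\R^n$, where the counterexample is due to Whitney \cite{W} and the endpoint $C^{n-1,1}$ to Bates \cite{Ba}. Our construction uses lacunary oscillations distributed cyclically among the coordinates, a device familiar from snowflake embeddings \cite{As}. For $s>2$ our upper bound relies on the Dubovitski\u{\i}--Federer bridge theorem of Haj{\l}asz, Korobkov and Kristensen \cite{HKK}, in the H\"older form of Ferone, Korobkov and Roviello \cite{FKR}. We know of no earlier example or dimension estimate for the problem considered here.

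Section~\ref{sec:2} collects notation and tools. In Section~\ref{sec:3} we compute the graphical derivative at a support point. The example is constructed in Section~\ref{sec:4} (Theorem~\ref{thm:ex}), and the matching positive result is proved in Section~\ref{sec:5} (Theorem~\ref{thm:up}).

\section{Preliminaries}\label{sec:2}

We write $\B$ for the closed unit ball, $\mathbb S^n$ for the unit sphere of $\R^{n+1}$, $\Leb_d$ for the Lebesgue measure, $\Hd^r$ for the (unnormalized) Hausdorff measure and $\dim$ for the Hausdorff dimension. The letter $C$ denotes constants that may change from line to line, and $a\asymp b$ means $a/C\le b\le Ca$. A \emph{convex body} is a convex compact set with nonempty interior.

A map $F:\R^d\rightrightarrows\R^{n+1}$ is (locally) Lipschitz if $F(x)\subset F(x')+L|x-x'|\B$ holds (locally) for some $L$. The tangent cone to a closed set $A$ at $a\in A$ consists of the limits of sequences $(a_i-a)/t_i$ with $a_i\in A$ and $t_i\searrow0$. The graph of $DF(x,y)$ is the tangent cone to $\gph(F)$ at $(x,y)$; see \cite{AF}.

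Given $s>1$, we write $s=m+\alpha$ with $m\ge1$ an integer and $\alpha\in(0,1]$, and we set $\Cs:=C^{m,\alpha}$. Thus $\mathcal C^2=C^{1,1}$. We denote by $\Fs(d,n)$ the class of locally Lipschitz maps $F:\R^d\rightrightarrows\R^{n+1}$ whose values are convex bodies with boundary of class $\Cs$. No uniformity in $x$ is required of this smoothness.

\begin{definition}[exceptional direction]
Let $F\in\Fs(d,n)$. A direction $p\in\mathbb S^n$ is \emph{regular} if, for \emph{a.e.}\ $x\in\R^d$, the function $\sigma_p$ is differentiable at $x$ and \eqref{H} holds for all $y\in Y(x,p)$. The other directions are called \emph{exceptional} and form the set $\Exc(F)$.
\end{definition}

Since $\sigma_p$ is locally Lipschitz, it is always differentiable \emph{a.e.} We shall use three known results.

\medskip

(\textit{Whitney extension theorem} \cite[Chapter~VI, Theorem~4]{St}) Let $E\subset\R^n$ be compact and let $f_\beta:E\to\R$, $|\beta|\le m$, be bounded functions such that
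\begin{equation}\label{whit}
\Bigl|f_\beta(\xi')-\sum_{|\beta'|\le m-|\beta|}\frac{f_{\beta+\beta'}(\xi)}{\beta'!}(\xi'-\xi)^{\beta'}\Bigr|\le C|\xi'-\xi|^{s-|\beta|},\qquad \xi,\xi'\in E.
\end{equation}
Then there is $f\in\Cs(\R^n)$ with $\partial^\beta f=f_\beta$ on $E$.

\medskip

(\textit{Bridge theorem} \cite[Theorem~1.1]{FKR}) Let $v\in C^{k,\alpha}(\R^n,\R^n)$ with $k\ge1$ and $0<\alpha\le1$. Let $\rho\in\{0,\dots,n-1\}$, $Z:=\{\operatorname{rank}Dv\le\rho\}$ and $r>\rho$. Then $\Hd^\mu(Z\cap v^{-1}(q))=0$ for $\Hd^r$-\emph{a.e.}\ $q$, where $\mu=n-\rho-(k+\alpha)(r-\rho)$.

\medskip

(\textit{Frostman lemma} \cite[Theorem~8.8]{Ma}) A Borel set of dimension greater than $r$ carries a probability measure $\nu$ with $\nu(q+h\B)\le Ch^r$ for all $q$ and $h>0$.

\medskip

The next two lemmas are also classical. The second is the density argument behind the endpoint case of the Morse--Sard theorem (compare \cite{Ba}). We include their short proofs.

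\begin{lemma}[interpolation]\label{lem:int}
Let $V\subset\R^n$ be a closed ball and $0<h\le1$. If $\|f\|_{\Cs(V)}\le M$ and $\|f\|_\infty\le Mh$, then $\|\partial^\beta f\|_\infty\le Ch^{1-|\beta|/s}$ for $|\beta|\le m$, where $C$ depends only on $M$, $s$ and $V$.
\end{lemma}

\noindent\textbf{Proof.} Let $\xi\in V$, $r=h^{1/s}$, and let $\Pi$ be the Taylor polynomial of order $m$ of $f$ at $\xi$. Then $|\Pi|\le Ch$ on $\xi+r(V-\xi)\subset V$. Thus $w\mapsto\Pi(\xi+rw)$ is bounded by $Ch$ on $V-\xi$, a ball of fixed radius containing $0$. Its coefficients $r^{|\beta|}\partial^\beta f(\xi)/\beta!$ are therefore bounded by $Ch$. \hfill$\Box$

\begin{lemma}[H\"older exponent above one]\label{lem:bates}
Let $s>1$, $A\subset\R^k$ with $k\le s$, and let $\tau:A\to\R$ satisfy $|\tau(a)-\tau(b)|\le C|a-b|^s$. Then $\Leb_1(\tau(A))=0$.
\end{lemma}

\noindent\textbf{Proof.} We may assume that $A$ is bounded and, extending $\tau$ by continuity, compact. For every $A'\subset A$ we have $\Leb_1(\tau(A'))\le C\Hd^s(A')$. This settles the case $k<s$. If $k=s$, it disposes of the points of $A$ that are not density points.

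Let $a\in A$ be a density point and $K$ a positive integer. If $b\in A$ is close enough to $a$, every point of $[a,b]$ is within $|a-b|/K$ of $A$. Hence $a$ and $b$ are joined in $A$ by $K$ steps of length at most $3|a-b|/K$, and $|\tau(a)-\tau(b)|\le C3^sK^{1-s}|a-b|^s$. So, given $\varepsilon>0$, the increasing closed sets
\[
A_i:=\{a\in A:\ |\tau(a)-\tau(b)|\le\varepsilon|a-b|^s\ \text{ for all } b\in A \text{ with } |a-b|<1/i\}
\]
cover the density points. Since $\Leb_1(\tau(A_i))\le\varepsilon\Hd^s(A)$ and $\Hd^s(A)<\infty$, the result follows. \hfill$\Box$

\section{Graphical derivative at a support point}\label{sec:3}

Points of $\R^{n+1}$ will be written $y=(\xi,\zeta)\in\R^n\times\R$. A \emph{chart} of $F\in\Fs(d,n)$ consists of a system of Euclidean coordinates in $\R^{n+1}$, closed balls $U\subset\R^d$ and $V\subset\R^n$, and a Lipschitz function $g:U\times V\to(-\infty,0)$ such that each $g(x,\cdot)$ is convex and belongs to $\Cs(V)$, and
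\[
(\xi,\zeta)\in F(x)\iff \zeta\ge g(x,\xi)\qquad\text{for } x\in U,\ \xi\in V,\ \zeta<0.
\]
The chart \emph{covers} the points $(x,\xi,g(x,\xi))$ with $x\in\operatorname{int}U$ and $\xi\in\operatorname{int}V$.

\begin{lemma}[local representation]\label{lem:chart}
If $F\in\Fs(d,n)$, then countably many charts cover the set $\{(x,y):\ y\in\partial F(x)\}$.
\end{lemma}

\noindent\textbf{Proof.} A chart covers a relatively open part of this set, so it suffices to cover a given point $(\bar x,\bar y)$. Place the origin in the interior of $F(\bar x)$, with $\bar y$ on the negative $\zeta$-axis. Comparing support functions, we find $\rho,R>0$ and a ball $U$ around $\bar x$ on which $F$ is $L$-Lipschitz and $2\rho\B\subset F(x)\subset R\B$. For $|\xi|<2\rho$ set $g(x,\xi):=\min\{\zeta:(\xi,\zeta)\in F(x)\}$, and let $V:=\{|\xi|\le\rho\}$.

The functions $g(x,\cdot)$ are convex and bounded by $R$, hence uniformly Lipschitz on $V$. They belong to $\Cs(V)$ by the implicit function theorem, because a vertical supporting hyperplane at $(\xi,g(x,\xi))$ would contain the interior point $(\xi,0)$.

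Let $x\neq x'$ in $U$, $\xi\in V$ and $\varepsilon:=L|x-x'|$. There is $w\in\varepsilon\B$ with $(\xi,g(x,\xi))+w\in F(x')$, and we also have $(\xi,0)-\rho w/\varepsilon\in F(x')$. Averaging these two points with weights proportional to $\rho$ and $\varepsilon$ gives
\[
g(x',\xi)\le\frac{\rho}{\rho+\varepsilon}\,g(x,\xi)\le g(x,\xi)+\frac{R\varepsilon}{\rho}.
\]
Thus $g$ is Lipschitz. \hfill$\Box$

\begin{proposition}[defect formula]\label{prop:def}
Let $F\in\Fs(d,n)$. Assume that near $(x,y)$, where $y=(\xi,g(x,\xi))$, the graph of $F$ is the epigraph of a Lipschitz function $g$ that is convex and $C^1$ in its second variable. Set $q:=\nabla_\xi g(x,\xi)$ and $p:=(q,-1)$, and assume that $\sigma_p$ is differentiable at $x$. Define
\begin{equation}\label{defect}
e(x'):=g(x',\xi)+\sigma_p(x')-\langle q,\xi\rangle,\qquad \Delta(u):=\liminf_{t\searrow0}\frac{e(x+tu)}{t}.
\end{equation}
Then $e\ge0$, $e(x)=0$, and
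\[
\gph(DF(x,y))=\{(u,w):\ \langle p,w\rangle+\Delta(u)\le\langle\nabla\sigma_p(x),u\rangle\}.
\]
In particular, \eqref{H} holds if and only if $\Delta\equiv0$, and $F$ is differentiable at $(x,y)$ if and only if $\Delta$ is convex.
\end{proposition}

\noindent\textbf{Proof.} We have $e\ge0$ because $(\xi,g(x',\xi))\in F(x')$, and $e(x)=0$ because $p$ is an outer normal to $F(x)$ at $y$. Since $e$ is Lipschitz, $\Delta$ is finite, Lipschitz and positively homogeneous.

The tangent cone to the epigraph of a Lipschitz function is the epigraph of its lower Dini derivative. By \cite[Theorem~25.7]{Ro}, $\nabla_\xi g$ is jointly continuous. Hence, for $w'\in\R^n$,
\[
g(x+tu,\xi+tw')-g(x,\xi)=t\langle q,w'\rangle+e(x+tu)-\bigl(\sigma_p(x+tu)-\sigma_p(x)\bigr)+o(t).
\]
The lower Dini derivative in the direction $(u,w')$ is thus $\langle q,w'\rangle+\Delta(u)-\langle\nabla\sigma_p(x),u\rangle$, which gives the formula. \hfill$\Box$

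\begin{remark}\label{rem:three}
(i). In Lemma~\ref{lem:chart}, the Lipschitz continuity of $g$ does not use the smoothness of the values. Apply the Rademacher and Fubini theorems to $g$. It follows that for any locally Lipschitz map whose values are convex bodies, $\gph(DF(x,y))$ is a half-space for \emph{a.e.}\ $x$ and $\Hd^n$-\emph{a.e.}\ $y\in\partial F(x)$.

\smallskip\noindent(ii). Let $F\in\Fs(d,n)$ be isotropically Lipschitz. In the setting of Proposition~\ref{prop:def}, for $x'$ near $x$ there is a point $(\xi',g(x',\xi'))\in Y(x',p)$ with $|\xi'-\xi|\le C|x'-x|$. By convexity,
\[
e(x')\le\langle\nabla_\xi g(x',\xi)-q,\ \xi-\xi'\rangle=o(|x'-x|).
\]
Thus $\Exc(F)=\emptyset$. This is in substance what the proof of \cite[Theorem~5.5]{DQ} establishes.

\smallskip\noindent(iii). If $d=1$, the nonnegative positively homogeneous function $\Delta$ is always convex. Formula \eqref{H} may then fail, but $F$ is differentiable at $(x,y)$ whenever $\sigma_p$ is differentiable at $x$.
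\end{remark}

\section{A Lipschitz map with many exceptional directions}\label{sec:4}

We can now state our main result. The values being strictly convex, we identify $Y(x,p)$ with its only element.

\begin{theorem}[failure of differentiability at support points]\label{thm:ex}
Let $d\ge2$ and $1<s<n$. There exist a Lipschitz map $F\in\Fs(d,n)$ with strictly convex values, a compact set $N\subset\mathbb S^n$ with $\dim N=\delta(n,s)$, and a set $X\subset\R^d$ of full measure such that
\[
F\ \text{ is not differentiable at }\ (x,Y(x,p)),\qquad\text{for all } x\in X \text{ and all } p\in N.
\]
Moreover, for every $\eta\in(0,1/s)$ the maps $Y(\cdot,p)$, $p\in N$, are uniformly $\eta$-H\"older.
\end{theorem}

It suffices to treat $d=2$, since further variables can be ignored. The boundary of $F(x)$ will be described by a sum of convex functions of one variable, so that the defects \eqref{defect} add up. At stage $k$, one of these functions has a sharp well that moves back and forth and creates a defect of order $t$ for $t$ in a certain range. We let $j>s$ coordinates take turns, which is enough for these ranges to cover all small $t$. The motion is driven by $x_1$ during long blocks of stages and by $x_2$ during the others. As a result, $\Delta$ vanishes at $(1,0)$ and $(0,1)$ but not at $(1,1)$.

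\medskip

\noindent\textbf{(A) The scales.} Let $j:=n$ if $s\le2$, and $j:=\lfloor s\rfloor+1$ if $s>2$. Then $s<j\le n$. Setting $\kappa:=\min\{j-s,\ j(s-1)\}>0$, we have in both cases
\begin{equation}\label{dk}
\delta(n,s)=n-j+\frac{\kappa}{s-1}.
\end{equation}
Define
\[
a_k:=2^{-k^2},\quad b_k:=2^{-(s-1)k^2-2jsk},\quad T_k:=a_kb_k,\quad t_k:=\frac{T_k}{k^2},\quad M_k:=\Bigl\lfloor\frac{4^{\kappa k}}{k^4}\Bigr\rfloor.
\]
Direct computation gives
\[
\frac{a_{k+j}}{a_k}\asymp4^{-jk},\qquad\frac{b_{k+j}}{b_k}\asymp4^{-j(s-1)k},\qquad\frac{T_{k+1}}{T_k}\asymp4^{-sk},\qquad\frac{b_k}{a_{k+j}^{s-1}}\asymp4^{-jk}.
\]
By the choice of $\kappa$, there is $k_0\ge2$ such that for all $k\ge k_0$ we have $M_k\ge2$ and
\begin{equation}\label{sc1}
b_k\le2^{-k-j}a_{k+j}^{s-1},\qquad 3M_{k+j}b_{k+j}\le\frac{b_k}{k^2},\qquad M_{k+j}a_{k+j}\le\frac{a_k}{2}.
\end{equation}
Moreover, $M_{k+j}a_{k+j}\le Ca_k4^{-sk}k^{-4}$, whereas $t_{k+1}/b_k\asymp a_k4^{-sk}k^{-2}$. Hence
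\begin{equation}\label{sc2}
M_{k+j}a_{k+j}=o(t_{k+1}/b_k).
\end{equation}

Let $\iota(k):=1$ if $\lfloor\log_2k\rfloor$ is even, and $\iota(k):=2$ otherwise. For $x=(x_1,x_2)$ set
\[
z_k(x):=\frac{1}{b_k}\,\dist(x_{\iota(k)},\,2T_k\Z)\ \in[0,a_k].
\]
As a function of $x_{\iota(k)}$, it is affine with slope $\pm1/b_k$ between consecutive points of $T_k\Z$. Let $X_0$ be the set of $r\in\R\setminus\bigcup_kT_k\Z$ such that $\dist(r,T_k\Z)>t_k$ for all large $k$. Since $\sum t_k/T_k<\infty$, the Borel--Cantelli lemma shows that $X_0$ has full measure. We set $X:=X_0\times X_0$.

\medskip

\noindent\textbf{(B) The Cantor sets.} For $i\in\{1,\dots,j\}$ let $\K_i:=\{k_0+i+rj:\ r=1,2,\dots\}$. Each integer $k>k_0+j$ belongs to exactly one $\K_i$. Fix $i$ and put $b:=b_{k_0+i}$.

A \emph{core of level $k$} will be a closed interval of length $2b_k$. We start with the single core $[-b,b]$, of level $k_0+i$, and we tile its complement by unit intervals, called \emph{gaps of level $0$}. For successive $k\in\K_i$, each core of level $k-j$ is subdivided as follows. Its concentric subinterval of length $6M_kb_k$ is cut into $M_k$ \emph{cells of level $k$}, of length $6b_k$. The two remaining intervals are \emph{outer gaps of level $k$}. The middle third of each cell is a core of level $k$, and the rest of the cell is cut into four \emph{inner gaps of level $k$}, of length $b_k$. By \eqref{sc1},
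\begin{equation}\label{centre}
\text{in a core of level $k$, the cells of level $k+j$ lie within $b_k/k^2$ of the centre.}
\end{equation}
Let $N_i$ be the compact set of points that lie in a core of every level $k\in\K_i$. The total length of the cores of level $k$ tends to $0$, so the gaps cover almost all of $\R$.

The number $\Pi_k$ of cores of level $k$ satisfies $\log_2\Pi_k=\kappa k^2/j+o(k^2)$. Consider the probability measure on $N_i$ that gives mass $1/\Pi_k$ to each of them. An interval of length $h\in[b_{k+j},b_k)$ meets at most one core of level $k$, and $\log_2(1/h)=(s-1)k^2+O(k)$. Its measure is therefore at most $h^{\kappa/(j(s-1))+o(1)}$. We apply the mass distribution principle to the product of these $j$ measures and of $\Leb_{n-j}$. In view of \eqref{dk}, we obtain
\begin{equation}\label{dimQ}
\dim Q\ge\delta(n,s),\qquad\text{where}\quad Q:=N_1\times\dots\times N_j\times[0,1]^{n-j}.
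\end{equation}

\medskip

\noindent\textbf{(C) The convex functions.} Fix $S\in C^\infty(\R)$ that equals $0$ on $(-\infty,0]$, increases strictly on $[0,1]$, and satisfies $S(1-r)=1-S(r)$. For a bounded interval $I$, let $\mu_I$ be the image of the uniform measure on $[0,1]$ under $r\mapsto\inf I+|I|S(r)$. It is a nonatomic probability measure with full support in $I$, symmetric about the midpoint.

We give each gap $I$ a weight $\lambda_I(x)$. Gaps of level $0$ have weight $1$, and outer gaps of level $k$ have weight $a_k$. The four inner gaps of a cell of level $k$ have, from left to right, the weights
\[
6a_k-3z_k(x),\qquad6a_k+5z_k(x),\qquad6a_k-5z_k(x),\qquad6a_k+3z_k(x).
\]
These lie in $[a_k,11a_k]$ and add up to $24a_k$. Set $\mu_x:=\sum_I\lambda_I(x)\mu_I$. By the last inequality in \eqref{sc1}, each core $J$ of level $k$ satisfies
\begin{equation}\label{core}
\mu_x(J)\le26\sum_{r\ge1}M_{k+j}M_{k+2j}\cdots M_{k+rj}\,a_{k+rj}\le52\,M_{k+j}a_{k+j}.
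\end{equation}
Thus $\mu_x$ is locally finite, and the oriented integral $\Xi_i(x,q):=\int_{-b}^qd\mu_x$ defines an increasing homeomorphism $\Xi_i(x,\cdot)$ of $\R$. Let $P_i(x,\cdot)$ be its inverse, and set
\[
\varphi_i(x,q):=\int_{-b}^q\Xi_i(x,r)\,dr,\qquad g_i(x,\xi):=\max_{q\in\R}\,\{q\xi-\varphi_i(x,q)\}.
\]
The function $g_i(x,\cdot)$ is strictly convex and superlinear, with derivative $P_i(x,\cdot)$.

\begin{lemma}[dependence on the parameter]\label{lem:x}
The functions $\varphi_i(\cdot,q)$ and $g_i(\cdot,\xi)$ are $13$-Lipschitz, and the differences $\varphi_i(x,q)-\varphi_i(0,q)$ and $g_i(x,\xi)-g_i(0,\xi)$ are uniformly bounded. If $q\in N_i$, then $\varphi_i(\cdot,q)$ is differentiable at every point of $X$, and
\begin{equation}\label{path}
\Xi_i(x,q)=\Xi_i(0,q)+2\sum_{k\in\K_i}z_k(x),\qquad x\in\R^2.
\end{equation}
\end{lemma}

\noindent\textbf{Proof.} Let $H$ be the distribution function of $-3\mu_{[-3,-2]}+5\mu_{[-2,-1]}-5\mu_{[1,2]}+3\mu_{[2,3]}$. It is even, vanishes outside $[-3,3]$, equals $2$ on $[-1,1]$, and satisfies $|H|\le3$. By the symmetry of the measures $\mu_I$,
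\[
\int_{-3}^0H=-\frac32-\frac12+2=0.
\]
Let $H_k(q):=H((q-c)/b_k)$ on each cell of level $k$ with centre $c$, and $H_k:=0$ elsewhere. The primitive $W_k(q):=\int_{-b}^qH_k$ vanishes outside these cells, satisfies $|W_k|\le9b_k$, and equals $2(q-c)$ on the core with centre $c$. Since $z_k(0)=0$, we have
\[
\Xi_i(x,q)=\Xi_i(0,q)+\sum_{k\in\K_i}z_k(x)H_k(q),\qquad\varphi_i(x,q)=\varphi_i(0,q)+\sum_{k\in\K_i}z_k(x)W_k(q).
\]
This gives \eqref{path} and the boundedness of $\varphi_i(x,q)-\varphi_i(0,q)$.

The term $z_k(\cdot)W_k(q)$ has Lipschitz constant $|W_k(q)|/b_k$. By \eqref{centre}, this is at most $2/k^2$ if $q$ lies in a cell of level $k+j$. It is $0$ if $q$ lies in no cell of level $k$. At most one $k\in\K_i$ falls in neither case, and there the constant is at most $9$. Hence $\varphi_i(\cdot,q)$ is $13$-Lipschitz. Both bounds are uniform in $q$, so they pass to $g_i$. Finally, a series of functions that are differentiable at $x\in X$ and have summable Lipschitz constants is differentiable at $x$. \hfill$\Box$

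\begin{lemma}[smoothness]\label{lem:smooth}
Each $g_i(x,\cdot)$ is locally of class $\Cs$. Moreover, there are $C,h_0>0$ such that for all $x\in\R^2$ and $q\in N_i$,
\begin{equation}\label{flat}
|P_i(x,\xi)-q|\le C|\xi-\Xi_i(x,q)|^{s-1}\qquad\text{whenever }\ |\xi-\Xi_i(x,q)|<h_0.
\end{equation}
\end{lemma}

\noindent\textbf{Proof.} Fix $x$ and write $P=P_i(x,\cdot)$ and $\lambda_I=\lambda_I(x)$. No constant below depends on $x$. The image $I^*:=\Xi_i(x,I)$ of a gap $I$ is an interval of length $\lambda_I$, on which
\[
P=\inf I+S_I,\qquad\text{where}\quad S_I(\xi):=|I|\,S\Bigl(\frac{\xi-\inf I^*}{\lambda_I}\Bigr).
\]
Since the gaps cover almost all of $\R$, we have $P(\xi')-P(\xi)=\sum_I\bigl(S_I(\xi')-S_I(\xi)\bigr)$ for all $\xi,\xi'$. A gap of level $k\in\K_i$ satisfies $|I|\le b_{k-j}\le2^{-k}\lambda_I^{s-1}$ by \eqref{sc1}. Thus, for gaps of any level $k$ (including $0$),
\begin{equation}\label{steps}
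\|S_I^{(r)}\|_\infty\le C\,2^{-k}\lambda_I^{s-1-r},\qquad0\le r\le m.
\end{equation}
The cases $r=m-1$ and $r=m$ show that the functions $S_I^{(m-1)}$ are uniformly $\alpha$-H\"older.

Assume first that $s>2$, that is, $m\ge2$. For $1\le r\le m-1$ the function $S_I^{(r)}$ vanishes outside the interior of $I^*$, and these interiors are disjoint. By \eqref{steps}, the series can therefore be differentiated termwise $m-1$ times. At most two terms contribute to $P^{(m-1)}(\xi')-P^{(m-1)}(\xi)$, so $P^{(m-1)}$ is $\alpha$-H\"older. If $q\in N_i$, then $P',\dots,P^{(m-1)}$ vanish at $\Xi_i(x,q)$, and Taylor's formula yields \eqref{flat}.

Assume now that $s\le2$, that is, $m=1$ and $\alpha=s-1$. Let $h_0:=a_{\min\K_i}$ and $0<h:=\xi'-\xi<h_0$. Choose $k\in\K_i$ with $a_{k+j}\le h<a_k$. Gaps of level at most $k$ have weight at least $a_k$, so none of them is contained in $[P(\xi),P(\xi')]$. These gaps and the cores of level $k$ tile $\R$, and no two cores are adjacent. Hence $[P(\xi),P(\xi')]$ is covered by at most two such gaps and one core. By \eqref{sc1},
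\[
P(\xi')-P(\xi)\le Ch^{s-1}+2b_k\le Ch^{s-1}+2a_{k+j}^{s-1}\le(C+2)h^{s-1}.
\]
This proves both assertions. \hfill$\Box$

\bigskip

\noindent\textbf{Proof of Theorem~\ref{thm:ex}.} \textit{Step 1: the map $F$.} For $\xi,q\in\R^n$ set
\[
g(x,\xi):=\sum_{i\le j}g_i(x,\xi_i)+\frac12\sum_{i>j}\xi_i^2,\qquad\varphi(x,q):=\sum_{i\le j}\varphi_i(x,q_i)+\frac12\sum_{i>j}q_i^2.
\]
The function $g$ is locally Lipschitz. The maximum of $\langle q,\cdot\rangle-g(x,\cdot)$ equals $\varphi(x,q)$ and is attained at
\[
\Xi(x,q):=\bigl(\Xi_1(x,q_1),\dots,\Xi_j(x,q_j),q_{j+1},\dots,q_n\bigr).
\]
By Lemma~\ref{lem:x}, there is $R$ such that $g(x,0)\le R-1$ and $g(x,\Xi(x,q))\le R-1$ for all $x\in\R^2$ and $q\in Q$. Choose a concave $\theta\in C^\infty(\R)$ that satisfies $\theta(\zeta)=\zeta$ for $\zeta\le R$, is strictly concave on $[R,\infty)$, and tends to $-\infty$ at $+\infty$. Define
\[
\Gamma(x,\xi,\zeta):=g(x,\xi)-\theta(\zeta),\qquad F(x):=\{y\in\R^{n+1}:\ \Gamma(x,y)\le0\}.
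\]
The function $\Gamma(x,\cdot)$ is convex, locally $\Cs$, and coercive uniformly in $x$. At $y_0:=(0,R)$ it is at most $-1$, so its gradient does not vanish on its zero set. Hence the sets $F(x)$ are uniformly bounded convex bodies with $\Cs$ boundary.

On a segment contained in $\partial F(x)$, the convex functions $g(x,\xi)$ and $-\theta(\zeta)$ have sum zero, so both are affine. Then $\xi$ is constant, hence so is $\theta(\zeta)$, and hence so is $\zeta$. Thus $F(x)$ is strictly convex. If $y\in F(x)$ and $\varepsilon:=13j|x-x'|$, then $\Gamma(x',y)\le\varepsilon$, and convexity gives $(y+\varepsilon y_0)/(1+\varepsilon)\in F(x')$. Thus $F$ is Lipschitz.

The set $F(x)$ is contained in the epigraph of $g(x,\cdot)$ and coincides with it in $\{\zeta\le R\}$. Therefore, for $q\in Q$, $p=(q,-1)$ and all $x$,
\[
\sigma_p(x)=\varphi(x,q),\qquad Y(x,p)=\bigl(\Xi(x,q),\ \langle q,\Xi(x,q)\rangle-\varphi(x,q)\bigr).
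\]
Let $N:=\{(q,-1)/\sqrt{1+|q|^2}:\ q\in Q\}$. This is a bi-Lipschitz image of $Q$, so $\dim N\ge\delta(n,s)$ by \eqref{dimQ}. For $0<\eta<1/s$ we have $|z_k(x)-z_k(x')|\le a_kT_k^{-\eta}|x-x'|^\eta$ and $\sum a_kT_k^{-\eta}<\infty$. The H\"older assertion thus follows from Lemma~\ref{lem:x}.

Now fix $x\in X$ and $q\in Q$. By Lemma~\ref{lem:x}, $\sigma_p$ is differentiable at $x$, so Proposition~\ref{prop:def} applies at $(x,Y(x,p))$. Since $\varphi_i(x',q_i)=q_i\Xi_i(x',q_i)-g_i(x',\Xi_i(x',q_i))$, the defect is
\begin{equation}\label{sum}
e(x')=\sum_{i\le j}e_i(x'),\qquad e_i(x'):=\int_{\Xi_i(x',q_i)}^{\Xi_i(x,q_i)}\bigl(P_i(x',r)-q_i\bigr)\,dr.
\end{equation}
By monotonicity, $e_i(x')$ is the integral of $|P_i(x',\cdot)-q_i|$ over the interval between the two limits. By \eqref{path}, the length of this interval is
\[
D_i(x'):=2\,\Bigl|\sum_{k\in\K_i}\bigl(z_k(x')-z_k(x)\bigr)\Bigr|.
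\]

\smallskip\noindent\textit{Step 2: $\Delta(1,1)\ge1/4$.} Let $x'=x+t(1,1)$ with $t>0$ small. Choose $k$ with $t_{k+1}<t\le t_k$, and $i$ with $k\in\K_i$. Since $x\in X$ and $k$ is large, $z_k$ is affine on $[x,x']$, so $|z_k(x')-z_k(x)|=t/b_k$. The terms of smaller index contribute at most $2t/b_{k-1}=o(t/b_k)$ to the sum. Those of larger index in $\K_i$ contribute at most $2a_{k+j}$, which is $o(t/b_k)$ by \eqref{sc2}. Hence $D_i(x')\ge t/b_k$ for small $t$.

Let $J$ be the core of level $k$ containing $q_i$. By \eqref{core} and \eqref{sc2}, the interval $\Xi_i(x',J)$ has length at most $t/(2b_k)$ for small $t$. Outside this interval, $P_i(x',\cdot)$ takes values outside $J$, so $|P_i(x',\cdot)-q_i|\ge b_k/2$ by \eqref{centre}. We conclude that for all small $t>0$,
\[
e(x')\ge e_i(x')\ge\Bigl(\frac{t}{b_k}-\frac{t}{2b_k}\Bigr)\frac{b_k}{2}=\frac t4.
\]

\smallskip\noindent\textit{Step 3: $\Delta(1,0)=\Delta(0,1)=0$.} Let $u$ be one of these two vectors. By the definition of $\iota$, there are arbitrarily large integers $K$ such that $z_k$ is constant in the direction $u$ for all $K\le k<2K$. For such a $K$, take $t:=2^{-2sK^2}$ and $x':=x+tu$. For every $i\le j$,
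\[
D_i(x')\le4\Bigl(\frac{t}{b_K}+a_{2K}\Bigr)=4\bigl(2^{-(s+1)K^2+2jsK}+2^{-4K^2}\bigr)=o(2^{-2K^2})=o(t^{1/s}),
\]
because $s>1$. By \eqref{flat} and \eqref{sum}, $e(x')\le C\sum_iD_i(x')^s=o(t)$ along this sequence. Hence $\Delta(u)=0$.

\smallskip

Steps 2 and 3 show that $\Delta$ is not convex. By Proposition~\ref{prop:def}, $F$ is not differentiable at $(x,Y(x,p))$. In particular $N\subset\Exc(F)$, and the remaining inequality $\dim N\le\delta(n,s)$ follows from Theorem~\ref{thm:up} below, whose proof is independent of this section. \hfill$\Box$

\section{A Rademacher theorem along fixed directions}\label{sec:5}

We now show that neither the smoothness nor the dimension in Theorem~\ref{thm:ex} can be increased.

\begin{theorem}[size of the exceptional set]\label{thm:up}
Let $d,n\ge1$, $s>1$ and $F\in\Fs(d,n)$.

\smallskip\noindent$\mathrm{(i)}$. If $s\ge n$, then $\Exc(F)=\emptyset$. More precisely, there is a null set $\mathcal N\subset\R^d$, independent of $p$, such that \eqref{H} holds whenever $x\notin\mathcal N$, $\sigma_p$ is differentiable at $x$, and $y\in Y(x,p)$.

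\smallskip\noindent$\mathrm{(ii)}$. If $s<n$, then $\dim\Exc(F)\le\delta(n,s)$.
\end{theorem}

We first cover the points where \eqref{H} fails by countably many compact sets. Take a chart $g:U\times V\to\R$ from Lemma~\ref{lem:chart}, a vector $u$ from a fixed countable dense subset of the unit sphere of $\R^d$, and rational numbers $\gamma$ and $\varepsilon\in(0,1)$. Take also a closed ball $U'$ with rational centre and radius such that $\operatorname{diam}U'\le\varepsilon$ and $U'+\varepsilon\B\subset U$. The associated \emph{piece} $\Sigma$ is the set of $(x,\xi)\in U'\times V$ such that $\|g(x,\cdot)\|_{\Cs(V)}\le1/\varepsilon$ and, for all $t\in[0,\varepsilon]$,
\begin{equation}\label{piece}
g(x+tu,\xi)-g(x,\xi)\ge(\gamma+\varepsilon)t,\qquad g(x,\xi)-g(x-tu,\xi)\le\gamma t.
\end{equation}
There are countably many pieces. Each is compact, since the $\Cs$ norm is lower semicontinuous under uniform convergence. By Lemma~\ref{lem:int}, $\nabla_\xi g$ is continuous on $\Sigma$, so the set
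\[
\widetilde\Sigma:=\{(x,\nabla_\xi g(x,\xi)):\ (x,\xi)\in\Sigma\}\subset\R^d\times\R^n
\]
is compact as well.

\begin{lemma}[covering by pieces]\label{lem:cover}
Assume that $\sigma_p$ is differentiable at $x$ and that \eqref{H} fails at some $y\in Y(x,p)$. Then there are a piece $\Sigma$ and $q\in\R^n$ such that $(x,q)\in\widetilde\Sigma$ and, in the coordinates of the corresponding chart, $p$ is a positive multiple of $(q,-1)$.
\end{lemma}

\noindent\textbf{Proof.} Take a chart covering $(x,y)$, and write $y=(\xi,g(x,\xi))$ and $q=\nabla_\xi g(x,\xi)$. Since $\partial F(x)$ is smooth, we may rescale so that $p=(q,-1)$. By Proposition~\ref{prop:def} and the continuity of $\Delta$, we have $\Delta(u)>0$ for some $u$ in our countable set. Put $c:=-\langle\nabla\sigma_p(x),u\rangle$. From \eqref{defect} and $e\ge0$ we get
\[
\liminf_{t\searrow0}\frac{g(x+tu,\xi)-g(x,\xi)}{t}=c+\Delta(u),\qquad\limsup_{t\searrow0}\frac{g(x,\xi)-g(x-tu,\xi)}{t}\le c.
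\]
It remains to choose $\gamma\in(c,c+\Delta(u))$, then $\varepsilon$ small enough, and then $U'\ni x$. \hfill$\Box$

\medskip

The next lemma is the key step. Along a line parallel to $u$, the parameter is a function of $\xi$ on $\Sigma$, and the whole family $g(x,\cdot)$ can be replaced there by a single function.

\begin{lemma}[reduction to one function]\label{lem:one}
Let $\Sigma$ be a piece and $x_0\in\R^d$. There exist a compact set $E\subset V$, a function $\tau:E\to\R$ with $|\tau(\xi)-\tau(\xi')|\le C|\xi-\xi'|^s$, and $f\in\Cs(\R^n)$ such that
\[
\widetilde\Sigma_{x_0}:=\{(t,q):\ (x_0+tu,q)\in\widetilde\Sigma\}=\{(\tau(\xi),\nabla f(\xi)):\ \xi\in E\}.
\]
\end{lemma}

\noindent\textbf{Proof.} Write $g^t:=g(x_0+tu,\cdot)$. Let $(x_0+tu,\xi)$ and $(x_0+t'u,\xi')$ belong to $\Sigma$, with $h:=t'-t>0$. Then $h\le\varepsilon$. The function $G:=g^{t'}-g^t$ satisfies $\|G\|_\infty\le Ch$ and $\|G\|_{\Cs(V)}\le2/\varepsilon$. By Lemma~\ref{lem:int},
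\begin{equation}\label{G}
\|\partial^\beta G\|_\infty\le Ch^{1-|\beta|/s},\qquad|\beta|\le m.
\end{equation}
The first inequality in \eqref{piece}, at the first point, gives $G(\xi)\ge(\gamma+\varepsilon)h$. The second, at the second point, gives $G(\xi')\le\gamma h$. Hence $\varepsilon h\le G(\xi)-G(\xi')\le Ch^{1-1/s}|\xi-\xi'|$, that is,
\begin{equation}\label{rev}
|t'-t|\le C|\xi'-\xi|^s.
\end{equation}
Let $E$ be the compact set of those $\xi$ for which $(x_0+tu,\xi)\in\Sigma$ for some $t$. By \eqref{rev}, this $t=:\tau(\xi)$ is unique and $\tau$ satisfies the required estimate.

Define $f_\beta(\xi):=(\partial^\beta g^{t})(\xi)$ with $t=\tau(\xi)$, for $\xi\in E$ and $|\beta|\le m$. Taylor's formula for $g^{\tau(\xi)}$ bounds the left-hand side of \eqref{whit} by
\[
\|\partial^\beta(g^{\tau(\xi')}-g^{\tau(\xi)})\|_\infty+C|\xi'-\xi|^{s-|\beta|}.
\]
By \eqref{G} and \eqref{rev}, this is at most $C|\xi'-\xi|^{s-|\beta|}$. The Whitney extension theorem provides $f$. \hfill$\Box$

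\bigskip

\noindent\textbf{Proof of Theorem~\ref{thm:up}.} Let us prove (i). If $s\ge n$, then $\tau(E)$ is null by Lemma~\ref{lem:bates}. So the projection of a piece on $\R^d$ is a compact set that meets every line parallel to $u$ in a null set. It is null by the Fubini theorem. In view of Lemma~\ref{lem:cover}, we can take for $\mathcal N$ the union of these projections.

\smallskip

We turn to (ii). For a piece $\Sigma$, let $Q_\Sigma$ be the set of $q$ for which $\Leb_d(\{x:(x,q)\in\widetilde\Sigma\})>0$. It is a Borel set, as this measure is upper semicontinuous in $q$. By Lemma~\ref{lem:cover}, $\Exc(F)$ is covered by countably many Lipschitz images of the sets $Q_\Sigma$. So it suffices to show that $\dim Q_\Sigma\le\delta:=\delta(n,s)$.

Suppose on the contrary that $\dim Q_\Sigma>r>\delta$; in particular $\delta<n$. Let $\nu$ be a Frostman measure of exponent $r$ on $Q_\Sigma$. By the definition of $Q_\Sigma$, we have $(\Leb_d\otimes\nu)(\widetilde\Sigma)>0$. We claim that
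\begin{equation}\label{claim}
(\Leb_1\otimes\nu)(\widetilde\Sigma_{x_0})=0\qquad\text{for every } x_0\in\R^d.
\end{equation}
Integrating over $x_0\in u^\perp$ will then give a contradiction. Let $E$, $\tau$, $f$ be as in Lemma~\ref{lem:one}, and set $v:=\nabla f$.

Assume first that $s\le2$. Then $\delta=(n-s)/(s-1)$ and $v$ is $(s-1)$-H\"older. For small $h$, cover $E$ by $Ch^{-n}$ subsets of diameter at most $h$. The image of each under $(\tau,v)$ lies in the product of an interval of length $Ch^s$ and a ball of radius $Ch^{s-1}$. The measure in \eqref{claim} is thus at most $Ch^{s+(s-1)r-n}$, which tends to $0$ with $h$ because $r>\delta$.

Assume now that $s>2$. Let $j=\lfloor s\rfloor+1\le n$ and $Z:=\{\operatorname{rank}Dv\le n-j\}$. We have $v\in C^{m-1,\alpha}$ with $m-1\ge1$, as well as $\delta>n-j$ and
\[
j-(s-1)\bigl(\delta-(n-j)\bigr)=s.
\]
By the bridge theorem, $\Hd^s(Z\cap v^{-1}(q))=0$ for $\Hd^\delta$-\emph{a.e.}\ $q$, and hence for $\nu$-\emph{a.e.}\ $q$. For such $q$, the set $\tau(E\cap Z\cap v^{-1}(q))$ is null, because $\Leb_1(\tau(A))\le C\Hd^s(A)$ for all $A\subset E$.

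Outside $Z$, the rank of $Dv$ is at least $n-j+1$. By the implicit function theorem, $v^{-1}(q)\setminus Z$ is covered by countably many Lipschitz images of subsets of $\R^{j-1}$. Since $j-1\le s$, Lemma~\ref{lem:bates} applies to the compositions of $\tau$ with these parametrizations. It shows that $\tau\bigl((E\cap v^{-1}(q))\setminus Z\bigr)$ is null for every $q$.

Consequently $\tau(E\cap v^{-1}(q))$, which is the section of $\widetilde\Sigma_{x_0}$ at $q$, is null for $\nu$-\emph{a.e.}\ $q$. This proves \eqref{claim} and the theorem. \hfill$\Box$

\begin{remark}
(i). Theorem~\ref{thm:up}(ii) is also sharp for $d=1$. Indeed, for the map $x\mapsto F(x,x)$, with $F$ as in Section~\ref{sec:4}, Step~2 shows that \eqref{H} fails for all $x\in X_0$ and $p\in N$. By Remark~\ref{rem:three}(iii), the assumption $d\ge2$ is nevertheless necessary for the nondifferentiability asserted in Theorem~\ref{thm:ex}.

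\smallskip\noindent(ii). If $s$ is an integer, then \eqref{steps} with $r=s-1$ allows one more termwise differentiation. The values in Theorem~\ref{thm:ex} are then of class $C^s$ in the usual sense, so both theorems remain true with $C^s$ in place of $C^{s-1,1}$.

\smallskip\noindent(iii). By Remark~\ref{rem:three}(ii), a direction $p$ is regular as soon as the single map $Y(\cdot,p)$ is Lipschitz. No H\"older exponent $\eta<1$ can replace this assumption when $d,n\ge2$. Taking $s$ close to $1$ in Theorem~\ref{thm:ex}, we obtain a set of directions of full dimension $n$ along which $Y(\cdot,p)$ is $\eta$-H\"older and $F$ is almost nowhere differentiable.
\end{remark}

\begin{thebibliography}{99}

\bibitem{As} P.~Assouad, Plongements lipschitziens dans $\R^n$, \emph{Bull. Soc. Math. France} \textbf{111} (1983), 429--448.

\bibitem{AF} J.-P.~Aubin, H.~Frankowska, \emph{Set-Valued Analysis}, Birkh\"auser, 1990.

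\bibitem{Ba} S.~M.~Bates, Toward a precise smoothness hypothesis in Sard's theorem, \emph{Proc. Amer. Math. Soc.} \textbf{117} (1993), 279--283.

\bibitem{DQ} A.~Daniilidis, M.~Quincampoix, Extending Rademacher theorem to set-valued maps, arXiv:2212.06690 (2022).

\bibitem{FKR} A.~Ferone, M.~V.~Korobkov, A.~Roviello, On some universal Morse--Sard type theorems, \emph{J. Math. Pures Appl.} \textbf{139} (2020); numbering as in arXiv:1706.05266.

\bibitem{HKK} P.~Haj{\l}asz, M.~V.~Korobkov, J.~Kristensen, A bridge between Dubovitski\u{\i}--Federer theorems and the coarea formula, \emph{J. Funct. Anal.} \textbf{272} (2017); arXiv:1603.05858.

\bibitem{Ma} P.~Mattila, \emph{Geometry of Sets and Measures in Euclidean Spaces}, Cambridge University Press, 1995.

\bibitem{MS} P.~Milgrom, I.~Segal, Envelope theorems for arbitrary choice sets, \emph{Econometrica} \textbf{70} (2002), 583--601.

\bibitem{P} E.~Pauwels, Conservative parametric optimality and the ridge method for tame min-max problems, arXiv:2104.00283 (2021).

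\bibitem{Ro} R.~T.~Rockafellar, \emph{Convex Analysis}, Princeton University Press, 1970.

\bibitem{St} E.~M.~Stein, \emph{Singular Integrals and Differentiability Properties of Functions}, Princeton University Press, 1970.

\bibitem{W} H.~Whitney, A function not constant on a connected set of critical points, \emph{Duke Math. J.} \textbf{1} (1935), 514--517.

\end{thebibliography}

\end{document}
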